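# Active Level Set Estimation of Smooth Functions: The Minimax Exponent under Lebesgue Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We want to recover the set $\{f>0\}$ of an unknown function on $[0,1]^d$ from $n$ adaptively chosen evaluations, exact or noisy, with errors measured by volume. The function is $\alpha$-Hölder, and the set $\{|f|\le t\}$ has volume $O(t^\beta)$. We determine the minimax exponent for all $d\ge2$, $\alpha>1$ and $0<\beta\le1$. It has plateaus as a function of $\beta$, and the effective dimension never falls below $d-2$. The upper bound rests on a covering theorem: the places where a smooth function nearly vanishes to high order either cluster in few cells or behave like a set of codimension two. As consequences, we obtain the optimal exponents for estimating a failure probability and for active classification with a density bounded above and below on the whole cube. The latter improves polynomially on the best published rate for every $\beta<1$. We also show that the edges of the cube matter. On the two-dimensional torus the exponent can be strictly larger, and it jumps at $\beta=5/6$.

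## 1 Introduction

Suppose that a function $f$ on $\mathcal X=[0,1]^d$, $d\ge2$, is available only through queries. A query at $x_t$ returns $y_t=f(x_t)+\xi_t$. After $n$ queries, each of which may depend on the earlier answers, a strategy returns an estimate $\hat G$ of $G_f=\{f>0\}$. For $q\ge0$, its loss is

$$\mathcal E_q(\hat G)=\int_{\hat G\triangle G_f}|f(x)|^q\,dx .$$

Thus $\mathcal E_0$ is the misclassified volume, and $\mathcal E_1$ is the excess risk of classification under a uniform marginal. We treat two oracles, indexed by $\chi\in\{0,1\}$. The *exact* oracle ($\chi=0$) has $\xi_t=0$. For the *noisy* oracle ($\chi=1$), $\xi_t$ is centered and $1$-sub-Gaussian given the past and $x_t$.

The usual assumptions for this problem are Hölder smoothness and a margin condition. For smoothness above one, the published upper and lower bounds differ polynomially, except when the margin exponent equals one. Moreover, the general lower bound uses a reference measure whose support has holes fitted to the hard instance. It therefore does not cover Lebesgue measure, which is the case we resolve.

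**Notations.** A *cell* is a closed dyadic subcube of $\mathcal X$. For $r\in\{1,\frac12,\frac14,\dots\}$, $N_r(T)$ is the number of cells of side $r$ that meet $T$. Distances are in the sup norm unless stated otherwise. For $\alpha>1$, put $k=\lceil\alpha\rceil-1$. The norm $\|f\|_\alpha$ is the maximum of $\sup|\partial^\gamma f|$ over $|\gamma|\le k$ and of the $(\alpha-k)$-Hölder constants of the derivatives of order $k$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d,q$ and the parameters of Assumption 1.

### 1.1 Overview of Results

**Assumption 1.** **(A1)** $\|f\|_\alpha\le L$, where $\alpha>1$. **(A2)** $\operatorname{vol}\{|f|\le t\}\le Bt^\beta$ for all $t>0$, where $0<\beta\le1$. We write $\mathcal F$ for the class of such functions.

**Remark 1.** A Lipschitz function that takes both signs on $\mathcal X$ has $\operatorname{vol}\{|f|\le t\}\ge c_ft$ for small $t$. So for $\beta>1$ there is no sign change to locate.

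Define

$$j=\lfloor1/\beta\rfloor,\qquad J=\min\{\alpha,\lceil1/\beta\rceil\},\qquad \theta=\alpha(\beta-1/J),\qquad \kappa=1+\min\{1,\theta\},$$

and, reading a fraction with zero denominator as $+\infty$,

$$\rho=\min\left\{\frac{\alpha(q+1/j)}{2\alpha\chi+d-1},\ \frac{\alpha(q+\beta)}{2\alpha\chi+d-\kappa}\right\}.\tag{1}$$

Call the parameters *critical* if $\alpha\beta=1$ or $\theta=1$. The symbol $\Psi(x)$ denotes $C\exp(C\sqrt{\log(e+x)})$ for critical parameters and $C\log^C(e+x)$ otherwise. The constant may change between occurrences. In both cases $\Psi(n)=n^{o(1)}$.

Our contributions are the following.

- We give an algorithm with risk at most $\Psi(n)n^{-\rho}$ on $\mathcal F$. It does not use $\beta$, $B$ or $q$ (Theorem 1), and it can be made adaptive to $\alpha$ (Remark 2).
- We show that every strategy has worst-case risk at least $cn^{-\rho}$ (Theorem 2).
- We deduce the minimax exponents for active classification with full support and for estimating $\operatorname{vol}(G_f)$ (Corollaries 1 and 2).
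- We show that periodic functions can have a different exponent, which is discontinuous in $\beta$ (Proposition 2).

To read (1), note that on a cell of side $h$ we can learn $f$ to accuracy $\varepsilon=h^\alpha$ with about $\varepsilon^{-2\chi}$ queries. What matters is how the volume of $\{|f|\le\varepsilon\}$ is spread over the cells. When $J\beta>1$, there are two extremes.

In the first, $f$ vanishes to order $j$ on a whole hypersurface. This puts volume $\varepsilon^{1/j}$ in $h^{1-d}$ cells. In the second, $f$ vanishes to order $J$, which (A2) permits only on a patch of area $h^\theta$. This puts the larger volume $\varepsilon^\beta$ in $h^{1+\theta-d}$ cells if $\theta\le1$. If $\theta>1$, the patch can be a thin ribbon along a codimension-two face (an *edge*) of the cube, and it still meets $h^{2-d}$ cells. The main work is to prove that no smooth function can scatter such a patch more widely.

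### 1.2 Related Work

Passive level set estimation was studied by Willett and Nowak (2007) and, for densities, by Rigollet and Vert (2009). Gotovos et al. (2013) and Shekhar and Javidi (2019) analyze active methods under Gaussian process models. Bachoc et al. (2021) treat exact queries of Hölder functions, with a uniform error criterion in place of volume. For Lipschitz functions and $\beta=1$, Bernard et al. (2022) estimate $\operatorname{vol}(G_f)$ at the optimal deterministic rate $n^{-1/(d-1)}$.

The closest results concern classification, where $q=\chi=1$. The passive exponent under strong density is $\alpha(1+\beta)/(2\alpha+d)$ (Audibert and Tsybakov, 2007). For active learning with $\alpha\beta\le d$, Minsker (2012) proved a lower bound with exponent $\rho_+=\alpha(1+\beta)/(2\alpha+d-\alpha\beta)$, using a marginal with holes. For $\alpha>1$, he conjectured the exponent $\rho_-=\alpha(1+\beta)/(2\alpha+d-\beta)$. Locatelli et al. (2017) attained $\rho_-$, proved it optimal at $\beta=1$, and left open whether other values of $\beta$ show further transitions.

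Kpotufe et al. (2022) showed that active gains can disappear if the margin condition ignores $\{f=0\}$. Castro and Nowak (2008) assume instead that the boundary is a smooth graph. For $q=\chi=1$, the first term of (1) is their exponent for boundary smoothness $\alpha/j$ and margin $1/j$.

Our proofs use several existing techniques. Covering semialgebraic sets through their sections is due to Vitushkin, and transferring such bounds to smooth functions by Taylor approximation is due to Yomdin (see Yomdin and Comte, 2004). Sorting points by the size of their derivatives follows Fefferman and Phong (1978). Shekhar and Javidi (2020) use a local polynomial on a cell of side $r$ to pass directly to cells of side $r^\zeta$, $\zeta>1$. We use such jumps in Lemma 3.

## 2 The VolGreedy Algorithm

The algorithm certifies signs on finer and finer cells, as in Locatelli et al. (2017). It does not try to resolve every uncertain cell. At each scale, it spends its budget on the cells that hold the most undecided volume.

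**Inputs.** The inputs are $n\ge3$, $\alpha$, $L$ and the oracle type. Put $\ell=\lceil\log^2n\rceil$ and $h_i=2^{-i}$. Let $n_i=1$ for the exact oracle and $n_i=\lceil2\ell h_i^{-2\alpha}\rceil$ for the noisy one. Put

$$M_i=\left\lfloor\frac{n}{\ell(k+1)^dn_i}\right\rfloor .$$

**Steps of the Algorithm.** Start from $U_0=\mathcal X$. For $i=0,\dots,\ell-1$:

- Select the $M_i$ cells $Q$ of side $h_i$ with the largest $\operatorname{vol}(U_i\cap Q)$, or all cells if there are fewer. Abandon the part $W_i$ of $U_i$ outside these cells.
- On each selected cell, compute the estimate $\hat f_Q$ of Definition 1.
- Label $x\in U_i\cap Q$ with the sign of $\hat f_Q(x)$ if $|\hat f_Q(x)|>Kh_i^\alpha$, where $K$ is given in Lemma 1. The remaining points of $U_i\setminus W_i$ form $U_{i+1}$.

The output $\hat G$ is the set of points labelled positive. The *undecided set* is $W=U_\ell\cup\bigcup_iW_i$. Each scale uses at most $n/\ell$ queries. Cell boundaries are null sets and are ignored.

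### 2.1 Local Polynomial Estimators

**Definition 1.** On a cell $Q$ of side $h_i$, query each node of the regular grid with $(k+1)^d$ nodes $n_i$ times. Let $\hat f_Q$ be the tensor-product Lagrange interpolant of the node averages.

Let $\Lambda=\Lambda(k,d)$ be the sup-norm operator norm of this interpolation. Let $p_Q$ be the degree-$k$ Taylor polynomial of $f$ at the center of a cell $Q$ of side $r$. For some $C_0=C_0(k,d)$,

$$\sup_Q|\partial^\gamma(f-p_Q)|\le C_0\|f\|_\alpha\, r^{\alpha-|\gamma|},\qquad|\gamma|\le k.\tag{2}$$

The following is the standard polynomial reproduction bound (cf. Nemirovski, 2000).

**Lemma 1.** If every node average is within $h_i^\alpha$ of the true value, then $\sup_Q|\hat f_Q-f|\le Kh_i^\alpha$, where $K=C_0L+\Lambda(C_0L+1)$.

*Proof.* Interpolation reproduces $p_Q$, so $|\hat f_Q-p_Q|\le\Lambda(C_0L+1)h_i^\alpha$. Add (2). ∎

## 3 Risk Analysis

**Theorem 1.** For every $f\in\mathcal F$, VolGreedy satisfies $\mathbb E\,\mathcal E_q(\hat G)\le\Psi(n)n^{-\rho}$. More precisely, with probability at least $1-2ne^{-\ell}$, and surely for the exact oracle, all its labels are correct and $\int_W|f|^q\le\Psi(n)n^{-\rho}$.

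The proof is in Appendix C. It relies on the following geometric result.

**Proposition 1.** Let $\|f\|_\alpha\le1$ and let (A2) hold. For dyadic $h\le1$, put $\varepsilon=h^\alpha$. Then $\{|f|\le\varepsilon\}$ is a union of at most $C\log(2/h)$ sets $T$, each of which satisfies, for some $\tau\in[0,1]$,

$$N_h(T)\le\Psi(1/h)\,h^{(1-\tau)+\tau\kappa-d},\qquad \operatorname{vol}(T)\le C\varepsilon^{(1-\tau)/j+\tau\beta}.\tag{3}$$

*Proof outline.* We sort points by the smallest scale $s$ at which $f$ looks as if it vanished to order $J$. The difficult case is $s<h$, when this behavior occurs inside a single cell. On any larger cell, such points lie in a semialgebraic set of bounded complexity. That set either has the covering numbers of codimension two or has a large $(d-1)$-dimensional projection. A large projection forces $|f|$ to be small on a large volume, which (A2) limits. Appendix B iterates this dichotomy across scales. ∎

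**Theorem 2.** For every $L>0$ there is $B_0=B_0(\alpha,\beta,d,L)$ such that, for $B\ge B_0$, every randomized adaptive strategy satisfies

$$\sup_{f\in\mathcal F}\mathbb E\,\mathcal E_q(\hat G)\ge cn^{-\rho}.$$

For $\chi=1$, this holds both for standard Gaussian noise and for labels $y_t\in\{-1,1\}$ with mean $f(x_t)$.

The proof is in Appendix D. From here on, lower bounds assume that $B$ is large enough.

### 3.1 Bounds for Specific Problems

**Corollary 1 (active classification).** Fix a marginal whose density is bounded above and away from zero on all of $\mathcal X$. Let $Y\in\{-1,1\}$ have regression function $f\in\mathcal F$. The minimax excess risk after $n$ label queries lies between $cn^{-\rho}$ and $\Psi(n)n^{-\rho}$, with $q=\chi=1$. The constants also depend on the density bounds.

*Proof.* The excess risk is $\int_{\hat G\triangle G_f}|f|\,dP_X\asymp\mathcal E_1(\hat G)$, and the label noise is $1$-sub-Gaussian. ∎

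**Corollary 2 (failure probability).** Take $q=\chi=0$ in (1). Up to a factor $\Psi(n)$, the minimax absolute error for estimating $\operatorname{vol}(G_f)$ over $\mathcal F$ from $n$ exact queries is $n^{-\rho}$ for deterministic strategies. For randomized strategies, the minimax expected error is $n^{-\rho-1/2}$, up to the same factor.

This is proved in Appendix D. Our last result shows that the edges used in the lower bound are necessary for some parameters.

**Proposition 2 (periodic functions).** Let $d=2$, $\alpha\ge3$, $q=0$ and $\chi=1$. Let $R_n$ be the minimax risk over those $f\in\mathcal F$ whose $1$-periodic extension satisfies (A1). Then

$$R_n\ge cn^{-5/12}\quad\text{if }\beta=5/6,\qquad\quad R_n\le C(\log n)^C\,n^{-\alpha/(2\alpha+1)}\quad\text{if }\beta>5/6 .$$

Since $\alpha/(2\alpha+1)\ge3/7>5/12$, the exponent jumps. On the square, (1) gives the smaller exponent $\beta/2$ throughout $5/6<\beta<2\alpha/(2\alpha+1)$. The proof is in Appendix E.

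### 3.2 Summary of Improvements

- **Upper bounds.** For $\beta<1$ we have $\kappa\ge\min\{1,\alpha\beta\}>\beta$, so $\rho>\rho_-$ in classification. For marginals with full support, the conjectured exponent is therefore correct only at $\beta=1$.
- **Lower bounds.** If $\lceil1/\beta\rceil<\alpha\le d/\beta$, then $\kappa<\alpha\beta$ and $\rho<\rho_+$. Our lower bound is then polynomially stronger than Minsker's, although it uses only the uniform marginal. For example, $d=5$, $\alpha=6$, $\beta=0.7$ gives $\rho_-\approx0.626$, $\rho=0.68$ and $\rho_+\approx0.797$.
- **Transitions.** For each positive integer $i<\alpha$, the exponent is constant on an interval of $\beta$ ending at $1/i$. On these intervals, a better margin gives no polynomial gain.

## 4 Conclusion and Future Work

Formula (1) is the minimax exponent of active level set estimation on the cube, for exact and noisy queries. Three questions remain. **(1)** We have not determined the factors hidden in $\Psi$. **(2)** We count only queries, and have not analyzed the cost of comparing the volumes used by the algorithm. **(3)** For domains without edges, we do not know the exponent in general. The value $5/6$ is the log canonical threshold of the cusp $x^2+y^3$, which suggests that the answer depends on such thresholds.

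## Appendix A: Preliminaries

We use the following consequence of Milnor (1964). A subset of $\mathbb R^p$ defined by non-strict polynomial inequalities whose degrees sum to $D$ has at most $C(p,D)$ connected components.

The first lemma is a form of Vitushkin's bound. For $I\subset\{1,\dots,d\}$, let $\pi_I$ be the projection onto the coordinates in $I$. Set $\operatorname{vol}_0=1$.

**Lemma 2.** Let $P\subset\mathcal X$ be defined by non-strict polynomial inequalities whose degrees sum to at most $D$. For dyadic $r$,

$$N_r(P)\le C(d,D)\sum_I r^{-|I|}\operatorname{vol}_{|I|}(\pi_IP).$$

*Proof.* Shift the grid $r\mathbb Z^d$ uniformly at random. An *$I$-plane* is an affine subspace obtained by fixing the coordinates in $I$ at grid values. The expected number of $I$-planes that meet $P$ is at most $r^{-|I|}\operatorname{vol}_{|I|}(\pi_IP)$.

For each closed grid cube that meets $P$, choose a face $F$ of least dimension that meets $P$, allowing the cube itself. Then $P$ misses the relative boundary of $F$. Hence the relative interior of $F$ contains a whole component of $P\cap\operatorname{aff}F$.

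The plane and this component determine $F$, and $F$ belongs to at most $2^d$ cubes. By Milnor's bound, each plane carries boundedly many components. This bounds the expected number of shifted cubes that meet $P$. Each of them meets at most $3^d$ cells. ∎

The next lemma solves a recursion that loses a constant factor at each step. Halving the scale each time would lose a power of $h$, so we take long steps.

**Lemma 3.** Let $h\le R$ be dyadic, and let $\eta\ge0$, $H>0$, $C_1\ge1$. Suppose that $\mu(R)\le C_1H$ and, for all dyadic $h\le r'<r\le R$,

$$\mu(r')\le C_1\mu(r)+C_1H\,(r/r')^2\max\{r/R,\,h/r\}^\eta .$$

Then $\mu(h)\le CH\log^C(e+R/h)$ if $\eta>0$, and $\mu(h)\le CH\exp(C\sqrt{\log(R/h)})$ if $\eta=0$. Here $C=C(C_1,\eta)$.

*Proof.* We may assume $\eta\le1$. Write $h=R2^{-b}$, $r=R2^{-i}$ and $r'=R2^{-i'}$.

If $\eta>0$, step from $i<b$ to $i'=i+1+\lfloor\frac\eta2\min\{i,b-i\}\rfloor\le b$. Each step gives $\mu(r')\le C_1\mu(r)+4C_1H$. While $i\le b/2$, we have $i'\ge\max\{i+1,(1+\eta/2)i\}$. Afterwards, $b-i'\le(1-\eta/2)(b-i)$. So we reach $b$ in $O(\eta^{-1}\log(b+2))$ steps, and each step multiplies $\max\{\mu,H\}$ by at most $5C_1$.

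If $\eta=0$, take at most $\lceil\sqrt b\rceil$ steps, each of length at most $\lceil\sqrt b\rceil$. Each multiplies $\max\{\mu,4^{\lceil\sqrt b\rceil}H\}$ by at most $2C_1$. ∎

The last lemma is the classical sublevel estimate (see Carbery et al., 1999).

**Lemma 4.** If $g\in C^i$, $i\ge1$, and $|g^{(i)}|\ge b>0$ on an interval, then $\{|g|\le\lambda\}$ has length at most $C_i(\lambda/b)^{1/i}$ there.

*Proof.* A set of length $w>0$ contains $i+1$ points at mutual distance at least $w/(2i)$. The divided difference of $g$ at such points has absolute value at least $b/i!$ and at most $(i+1)\lambda(2i/w)^i$. ∎

## Appendix B: Proof of Proposition 1

Write $S=\{|f|\le\varepsilon\}$. The case $h=1$ is trivial, so let $h<1$. Throughout, $r$ and $r'$ are dyadic with $h\le r'<r\le1$.

### B.1 A recursion in codimension one

Let $T\subset S$, and let $Q$ be a cell of side $r$ that meets $T$. By (2),

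$$T\cap Q\ \subset\ P_Q:=\{x\in Q:|p_Q(x)|\le(1+C_0)r^\alpha\}\ \subset\ \{|f|\le(1+2C_0)r^\alpha\}.$$

Lemma 2 gives $N_{r'}(P_Q)\lesssim(r/r')^{d-1}+r'^{-d}\operatorname{vol}(P_Q)$. By (A2), $\sum_Q\operatorname{vol}(P_Q)\lesssim r^{\alpha\beta}$. Therefore $\mu_1(r)=r^{d-1}N_r(T)$ satisfies

$$\mu_1(r')\lesssim\mu_1(r)+(r/r')\,r^{\alpha\beta-1}.\tag{4}$$

Suppose that $J\beta\le1$. Then $\alpha\beta\le1$ or $1/\beta$ is an integer, and in both cases $\kappa=\min\{1,\alpha\beta\}$. Take $T=S$ and $H=h^{\kappa-1}\ge1$. Since

$$r^{\alpha\beta-1}\le H\max\{r,h/r\}^{|\alpha\beta-1|},$$

Lemma 3 with $R=1$ gives $N_h(S)\le\Psi(1/h)h^{\kappa-d}$. Together with (A2), this is (3) with $\tau=1$.

From now on, assume $J\beta>1$. Then $1\le j<J\le j+1$, $J\le\alpha$, $\alpha\beta>1$ and $\theta>0$.

### B.2 The decomposition

For $0<s\le1$, define

$$A_s=\{x\in\mathcal X:\ |\partial^\gamma f(x)|\le s^{J-|\gamma|}\text{ for all }|\gamma|\le j\}.$$

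These sets increase with $s$, and $A_1=\mathcal X$. The derivatives of $f$ of order $j$ are $(J-j)$-Hölder with constant at most $d$. Taylor's theorem therefore gives the following fact.

**(F)** If $|\partial^\gamma f(x)|\lesssim s^{J-|\gamma|}$ for all $|\gamma|\le j$, then the same holds, with a larger constant, at every point of $\mathcal X$ within distance $s$ of $x$.

In particular, $|f|\lesssim s^J$ on every cell of side $s$ that meets $A_s$. By (A2),

$$N_s(A_s)\lesssim s^{J\beta-d}.\tag{5}$$

Let $s_*$ be the least dyadic number with $s_*^J\ge\varepsilon$. Put $T_{s_*}=S\cap A_{s_*}$, and put $T_s=(S\cap A_s)\setminus A_{s/2}$ for dyadic $s\in(s_*,1]$. These $O(\log(2/h))$ sets cover $S$.

Fix one such $s$, and define $\tau\in[0,1]$ by $s^J=\varepsilon^\tau$. Then $s^{J\beta-1}=h^{\tau\theta}$. Since $\min\{1,\tau\theta\}\ge\tau(\kappa-1)$, it suffices to prove

$$\operatorname{vol}(T_s)\lesssim s^{J\beta}(\varepsilon/s^J)^{1/j},\tag{6}$$

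$$N_h(T_s)\le\Psi(1/h)\,h^{1-d}\max\{h,\,s^{J\beta-1}\}.\tag{7}$$

### B.3 Proof of (6)

For $s=s_*$ we have $s^J\asymp\varepsilon$, so (6) follows from (A2). For $s>s_*$, put $\lambda=\varepsilon/s^J\le2^{-J}$.

Take a cell $x_0+s\mathcal X$ that meets $T_s$, and put $g(y)=s^{-J}f(x_0+sy)$. By (F) and the Hölder bound, the derivatives of $g$ of order at most $j$ have a common modulus of continuity that does not depend on $s$ or the cell.

Let $Z=\{y\in\mathcal X:x_0+sy\in T_s\}$. At each $y\in Z$ we have $|g(y)|\le\lambda$. Because $T_s$ misses $A_{s/2}$, we also have $|\partial^\gamma g(y)|>2^{-J}$ for some $|\gamma|=i\le j$. Necessarily $i\ge1$. By equivalence of norms on homogeneous polynomials, some unit vector $v$ then satisfies $|\partial_v^ig(y)|\ge c$.

Split $\mathcal X$ into subcubes of a sufficiently small constant side. On each subcube that meets $Z$, there are $v$ and $1\le i\le j$ with $|\partial_v^ig|\ge c/2$ throughout. Lemma 4 on lines parallel to $v$, followed by Fubini's theorem, gives $\operatorname{vol}(Z)\lesssim\lambda^{1/j}$. Multiplying by $s^d$ and using (5) proves (6).

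### B.4 Proof of (7) for $s\ge h$

Apply (4) to $T=T_s$, and put $R=s$ and $H=s^{J\beta-1}$. By (5), $\mu_1(s)\lesssim H$. Since $J\le\alpha$, we have $r^{\alpha\beta-1}\le H(r/s)^{\alpha\beta-1}$. Lemma 3 with $\eta=\alpha\beta-1$ gives $\mu_1(h)\le\Psi(1/h)H$, which implies (7).

### B.5 Proof of (7) for $s<h$: a recursion in codimension two

Given $r$, put $u=\max\{s,r^{\alpha/J}\}$. Then $u\le r$ and $T_s\subset A_u$. Since $r^\alpha\le u^J$ and $J\le\alpha$,

$$r^{\alpha-i}\le u^{J-iJ/\alpha}\le u^{J-i}\qquad(0\le i\le j).\tag{8}$$

For each cell $Q$ of side $r$ that meets $T_s$, define

$$P_Q=\{x\in Q:\ |\partial^\gamma p_Q(x)|\le(1+C_0)u^{J-|\gamma|}\text{ for all }|\gamma|\le j\}.$$

By (2) and (8), $P_Q$ contains $T_s\cap Q$, and $|\partial^\gamma f|\le(1+2C_0)u^{J-|\gamma|}$ on $P_Q$. By (F), $|f|\le Cu^J$ within distance $u$ of $P_Q$.

Put $v_Q=\operatorname{vol}(Q\cap\{|f|\le Cu^J\})$. Then $\operatorname{vol}(P_Q)\le v_Q$. Because $u\le r$, every axis-parallel line that meets $P_Q$ contains a segment of length $u$ inside $Q\cap\{|f|\le Cu^J\}$. Hence

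$$\operatorname{vol}_{d-1}(\pi_IP_Q)\le v_Q/u\qquad\text{whenever }|I|=d-1.$$

It follows that

$$N_{r'}(T_s)\overset{(a)}{\lesssim}\sum_Q\left[\Big(\frac r{r'}\Big)^{d-2}+\frac{v_Q}{u\,r'^{\,d-1}}+\frac{v_Q}{r'^{\,d}}\right]\overset{(b)}{\lesssim}\Big(\frac r{r'}\Big)^{d-2}N_r(T_s)+\frac{r\,u^{J\beta-1}}{r'^{\,d}} .$$

Step (a) is Lemma 2, with projections of dimension at most $d-2$ bounded by those of $Q$. Step (b) uses $u,r'\le r$ and $\sum_Qv_Q\lesssim u^{J\beta}$, which follows from (A2). Thus $\mu_2(r)=r^{d-2}N_r(T_s)$ satisfies

$$\mu_2(r')\lesssim\mu_2(r)+(r/r')^2\left(s^{J\beta-1}/r+r^{\theta-1}\right).$$

Put $H=\max\{1,s^{J\beta-1}/h\}$, so that $\mu_2(1)\le H$. The terms in the last bracket are bounded as follows.

- Always, $s^{J\beta-1}/r\le H\,h/r$.
- If $\theta\ge1$, then $r^{\theta-1}\le Hr^{\theta-1}$.
- If $\theta<1$, then $r^{\theta-1}=h^{\theta-1}(h/r)^{1-\theta}\le H(h/r)^{1-\theta}$, because $h^\theta\le h^{\tau\theta}=s^{J\beta-1}$.

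Lemma 3 with $R=1$ and $\eta=\min\{1,|\theta-1|\}$ gives $\mu_2(h)\le\Psi(1/h)H$. This is (7), and Proposition 1 follows. ∎

## Appendix C: Proof of Theorem 1

The algorithm forms at most $n$ node averages. Given the past, each one violates the hypothesis of Lemma 1 with probability at most $2\exp(-n_ih_i^{2\alpha}/2)\le2e^{-\ell}$ under the noisy oracle, and never under the exact one. We work on the event that no average violates it.

By Lemma 1, all labels are then correct, and

$$U_i\subset\{|f|\le K'h_i^\alpha\}\quad(0\le i\le\ell),\qquad K'=\max\{L,2^{1+\alpha}K\}.$$

By (A2), $\int_{U_i}|f|^q\lesssim h_i^{\alpha(q+\beta)}$. This is $O(n^{-\rho})$ for $i=\ell$, and for every scale with $h_i^{\alpha(q+\beta)}\le n^{-\rho}$.

Fix any other scale, and write $h=h_i$ and $\varepsilon=h^\alpha$. Then $1/h\le n^C$. Proposition 1, applied to $f/K'$, covers $U_i$ by $I\lesssim\log n$ sets satisfying (3). Call such a set $T$ *cheap* if $I\,N_h(T)\le M_i$.

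The cheap sets together meet at most $M_i$ cells. The algorithm's selection minimizes the abandoned volume among all choices of $M_i$ cells. Hence

$$\operatorname{vol}(W_i)\le\sum_{T\text{ not cheap}}\operatorname{vol}(T).\tag{9}$$

If $T$ is not cheap, then $I\,N_h(T)\ge M_i+1\gtrsim nh^{2\alpha\chi}/\ell^2$. With $D_\tau=2\alpha\chi+d-(1-\tau)-\tau\kappa$, the first bound in (3) gives $h^{D_\tau}\le\Psi(n)/n$. Therefore

$$\varepsilon^q\operatorname{vol}(T)\overset{(a)}{\lesssim}h^{\alpha(q+(1-\tau)/j+\tau\beta)}\overset{(b)}{\le}h^{\rho D_\tau}\le\Psi(n)n^{-\rho}.$$

Step (a) is the second bound in (3). For (b), both exponents are affine in $\tau$, and (1) gives the required inequality at $\tau=0$ and $\tau=1$.

Summing in (9), and then over the $\ell$ scales, gives $\int_W|f|^q\le\Psi(n)n^{-\rho}$. Since $\hat G\triangle G_f\subset W$, the same bound holds for the loss. The complementary event adds at most $2ne^{-\ell}L^q\lesssim n^{-\rho}$ to the expectation. ∎

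**Remark 2 (unknown smoothness).** Suppose that only $L$ and a bound $\alpha\le\bar\alpha$ are known. We use the aggregation of Locatelli et al. (2017). Split the budget equally among runs with smoothness inputs $a\in\{1,1+1/\log n,1+2/\log n,\dots\}\cap[1,\bar\alpha]$. All runs use degree $\lceil\bar\alpha\rceil-1$ and a constant $K$ that is valid for every $\alpha\le\bar\alpha$. Label each point by the run with the smallest $a$ that decides it.

On the good event, runs with $a\le\alpha$ make no errors. So all errors lie in the undecided set of the largest such $a$. For that run, scales with $h^{q+\beta}\le n^{-\rho}$ are handled by (A2). On all other scales $1/h\le n^C$, so $h^a\asymp h^\alpha$ and the proof above applies. The risk is again at most $\Psi(n)n^{-\rho}$, with constants that also depend on $\bar\alpha$.

## Appendix D: Proofs of Theorem 2 and Corollary 2

### D.1 Reduction to a hypercube

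For small $h$ and $\varepsilon=h^\alpha$, we will build families

$$f_\omega=a\Big(g-\varepsilon\sum_z\omega_z\psi_z\Big)\in\mathcal F,\qquad\omega\in\{0,1\}^N,$$

where $a>0$ is a constant and $|f_\omega|\le1/2$. The functions $\psi_z$ take values in $[0,2]$ and have disjoint supports. Each support contains a set $D_z$ of volume $v$ on which $f_\omega\ge a\varepsilon/3$ if $\omega_z=0$, and $f_\omega\le-a\varepsilon/3$ if $\omega_z=1$.

The next lemma is Assouad's argument (see Tsybakov, 2009).

**Lemma 5.** If $n\le cN\varepsilon^{-2\chi}$ for a small enough $c$, then every strategy has $\max_\omega\mathbb E_\omega\mathcal E_q\gtrsim\varepsilon^qNv$.

*Proof.* Let $n_z$ count the queries in the support of $\psi_z$, so that $\sum_zn_z\le n$. Let $\Delta_{\omega,z}$ be the total variation distance between the laws of the transcript under $\omega$ and under $\omega$ with bit $z$ flipped.

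For exact queries, $\Delta_{\omega,z}\le\mathbb P_\omega(n_z\ge1)\le\mathbb E_\omega n_z$. For either noise model, the chain rule and Pinsker's inequality give $\Delta_{\omega,z}^2\lesssim\varepsilon^2\mathbb E_\omega n_z$. In both cases the average of $\Delta_{\omega,z}$ over $z$ is at most $1/2$.

Under the two values of bit $z$, the expected misclassified volumes in $D_z$ sum to at least $v(1-\Delta_{\omega,z})$. Sum over $z$ and average over $\omega$. ∎

Fix a smooth $\psi_0$ that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has negative derivative on $(1,2)$. Put $\psi(y)=\psi_0(\|y\|_2/\sqrt d)$. Centers $z$ are taken from the lattice of mesh $5\sqrt d\,h$ through the origin. The bumps $\psi((\cdot-z)/h)$ then have disjoint supports and equal $1$ within distance $h$ of $z$. Any sum of distinct bumps, multiplied by $\varepsilon$, has bounded $\alpha$-Hölder norm.

In the families below, a small constant $a$ therefore ensures (A1) and $|f_\omega|\le1/2$. We check $\operatorname{vol}\{|f_\omega/a|\le t\}\lesssim t^\beta$ for $t\le1$, which gives (A2) with $B_0=Ca^{-\beta}$.

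### D.2 Sheets and ribbons

We use two choices of parameters.

- The *sheet* has $m=j$ and $\delta=1/2$.
- The *ribbon*, used when $\alpha\beta\ge1$, has $m=J$ and $\delta=\frac12\varepsilon^{\beta-1/J}=\frac12h^\theta$. In this case $1\le J\beta\le2$.

Put $w=\varepsilon^{1/m}$. In both cases $w\lesssim\delta\le1/2$ and $\delta w\lesssim\varepsilon^\beta$.

Let $\varphi(u)=u^m$ if $m$ is an integer. Otherwise $m=\alpha$, and we let $\varphi(u)=|u|^\alpha$. Write $y=(x_2,\dots,x_d)$ and $u=x_1+x_2-\delta$. Define

$$f_\omega(x)/a=\varphi(u)-\varepsilon-\varepsilon\sum_z\omega_z\psi\Big(\frac{y-z}h\Big),$$

where $z$ ranges over the lattice points in $[0,\delta/2]\times[0,1/2]^{d-2}$. Thus $N\asymp(1+\delta/h)h^{2-d}$.

*Margin for $t\ge\varepsilon/2$.* If $|f_\omega/a|\le t$, then $|u|\le(5t)^{1/m}$. Since $x_1\ge0$, this forces $0\le x_2\le\delta+(5t)^{1/m}$. This is where the edge of the cube is used. The volume is $O(t^{1/m}(\delta+t^{1/m}))$. For the sheet, this is $O(t^{1/j})=O(t^\beta)$. For the ribbon, it is $O(t^\beta)$ because $\delta\lesssim t^{\beta-1/J}$ and $2/J\ge\beta$.

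*Margin for $t<\varepsilon/2$.* If $|f_\omega/a|\le t$, then $\varphi(u)\in[\varepsilon/2,5\varepsilon/2]$. So $u$ lies in one of at most two intervals, on which $|u|\asymp w$ and $|\varphi'|\asymp\varepsilon/w$. The bumps do not depend on $x_1$, so each line in direction $x_1$ contributes length $O(wt/\varepsilon)$. Only lines with $x_2\lesssim\delta$ contribute. The volume is $O(\delta wt/\varepsilon)=O(\varepsilon^\beta\, t/\varepsilon)=O(t^\beta)$.

*Separation.* Put

$$D_z=\left\{x:\ y\in z+[0,\min\{h,\delta/2\}]\times[0,h]^{d-2},\ \ u>0,\ \ \tfrac43\varepsilon\le\varphi(u)\le\tfrac53\varepsilon\right\}.$$

On this set $x_2\le\delta$, so $x_1=u+\delta-x_2\in[0,1]$ for small $h$. The sign conditions of D.1 hold, and $Nv\asymp\delta w$. In summary,

$$\text{sheet: }\ N\asymp h^{1-d},\ \ Nv\asymp\varepsilon^{1/j};\qquad\quad\text{ribbon: }\ N\asymp h^{\kappa-d},\ \ Nv\asymp\varepsilon^\beta .$$

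### D.3 Slabs

If $\alpha\beta<1$, then $\kappa=\alpha\beta$, and $w=\varepsilon^\beta/2$ is much larger than $h$. Define

$$f_\omega(x)/a=(x_1-w)_+^\alpha+\varepsilon-2\varepsilon\sum_z\omega_z\psi\Big(\frac{x-z}h\Big),$$

using all lattice points whose bump is supported in $[0,w]\times[0,1]^{d-1}$. With $D_z=z+[-h,h]^d$, we have $N\asymp h^{\kappa-d}$ and $Nv\asymp\varepsilon^\beta$.

For $t\ge\varepsilon/2$, the condition $|f_\omega/a|\le t$ forces $x_1\le w+(3t)^{1/\alpha}\lesssim t^\beta$. For $t<\varepsilon/2$, it forces some bump to be within $t/(2\varepsilon)$ of $1/2$. This happens on a volume $O(Nh^dt/\varepsilon)=O(t^\beta)$.

### D.4 Completing the proofs

*Proof of Theorem 2.* For the sheet, take $h=c\,n^{-1/(2\alpha\chi+d-1)}$ with $c$ small. Lemma 5 gives the lower bound with the first exponent in (1). If $2\alpha\chi+d-\kappa>0$, take the ribbon or the slab with $h=c\,n^{-1/(2\alpha\chi+d-\kappa)}$. This gives the second exponent. Otherwise the second exponent is infinite and there is nothing more to prove. ∎

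*Proof of Corollary 2.* Run VolGreedy with half the budget. By Theorem 1,

$$\operatorname{vol}(G_f)=\operatorname{vol}(\hat G)+\operatorname{vol}(G_f\cap W),\qquad\operatorname{vol}(W)\le\Psi(n)n^{-\rho}.$$

This is the deterministic upper bound. Spending the other half on independent uniform points of $W$ estimates $\operatorname{vol}(G_f\cap W)$ with expected error $O(\operatorname{vol}(W)/\sqrt n)$.

For the lower bounds, take the family that attains the minimum in (1), with $2n\le N\lesssim n$ and $Nv\asymp n^{-\rho}$. Turning on bit $z$ only lowers $f_\omega$, and only on the support of $\psi_z$. Hence $\operatorname{vol}(G_{f_\omega})=V_0-\sum_z\omega_zv_z$ for fixed numbers $V_0$ and $v_z\ge v$.

A deterministic strategy run on $\omega=0$ leaves at least $N/2$ supports unqueried. Turning all of them on leaves its answers unchanged, but changes the volume by at least $Nv/2$.

For randomized strategies we argue as in Bakhvalov (1959), and draw $\omega$ uniformly. Condition on the strategy's randomness and on the bits of the queried supports. At least $N/2$ bits remain independent and fair. By symmetry and Khintchine's inequality, every estimate has conditional expected error at least $cv\sqrt N\asymp n^{-\rho-1/2}$. ∎

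## Appendix E: Proof of Proposition 2

**The case $\beta>5/6$.** We show that the margin condition improves itself. Since $\alpha\ge3$, the Hessian is bounded and Lipschitz.

Suppose that at some point $|f|$, $\|\nabla f\|_2$ and the least singular value of the Hessian are all at most $t$, where $t$ is small. Take a rectangle around this point with side $t^{1/3}$ along the corresponding eigenvector and side $t^{1/2}$ across it. Taylor's theorem gives $|f|\lesssim t$ there. So $t^{5/6}\lesssim t^\beta$ by (A2) and periodicity, which fails for a small constant $t=t_0$. At every point, therefore, one of the three quantities exceeds $t_0$.

Split $\mathcal X$ into squares of small constant side. On each square, one of the following holds throughout:

1. $|f|\ge t_0/2$;
2. a fixed partial derivative has absolute value at least $t_0/4$;
3. $\|\nabla f(x)-\nabla f(x')\|_2\ge\frac{t_0}2\|x-x'\|_2$ for all $x,x'$.

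In the first two cases, the part of $\{|f|\le t\}$ in the square has area $O(t)$. In the third, the part of the square where $\|\nabla f\|_2\le r$ has diameter $O(r)$. So the region $\|\nabla f\|_2\le\sqrt t$ has area $O(t)$.

For dyadic $r\ge\sqrt t$, the region $r/2<\|\nabla f\|_2\le r$ is covered by $O(1)$ squares of side $cr$, on each of which one partial derivative has absolute value at least $r/8$. It contributes area $O(r\cdot t/r)=O(t)$. Summing over $r$ gives $\operatorname{vol}\{|f|\le t\}\lesssim t\log(2/t)$ for $t\le1$.

Hence (A2) holds, with a uniform constant, for $\beta'=2\alpha/(2\alpha+1)$. These parameters have $j=1$, $J=2$ and $\theta>1$, so they are not critical and $\rho=\alpha/(2\alpha+1)$. Theorem 1 gives the upper bound.

**The case $\beta=5/6$.** Let $g(x)=\sin^2(2\pi x_1)+\sin^3(2\pi x_2)$, and let $X$ be uniform on $\mathcal X$. We use two classical facts.

- Van der Corput's lemma (Stein, 1993, Ch. VIII): if $\phi$ is smooth and at every point of $[0,1]$ one of $\phi',\dots,\phi^{(p)}$ is nonzero, then $|\int_0^1e^{\mathrm i\xi\phi}|\le C_\phi|\xi|^{-1/p}$.
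- Esseen's (1966) inequality: every real random variable $Z$ satisfies $\sup_b\mathbb P(|Z-b|\le t)\le Ct\int_{-1/t}^{1/t}|\mathbb Ee^{\mathrm i\xi Z}|\,d\xi$.

The first fact, with $p=2$ and $p=3$, gives $|\mathbb Ee^{\mathrm i\xi g(X)}|\lesssim|\xi|^{-5/6}$. The second then gives $\operatorname{vol}\{|g-b|\le t\}\lesssim t^{5/6}$, uniformly in $b$. So for small $a$ and large $B$, both functions $a(g\pm\varepsilon)$ belong to the periodic class.

They have opposite signs on $\{|g|<\varepsilon\}$, which contains a rectangle of area $c\varepsilon^{1/2}\varepsilon^{1/3}$ at the origin. For $\varepsilon=cn^{-1/2}$ with $c$ small, the two laws of the transcript are within total variation $1/2$. Under one of the two functions, the expected misclassified area is therefore at least $c\varepsilon^{5/6}\asymp n^{-5/12}$. ∎
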